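# Sigmoidal Nets Shatter More Points Than They Have Weights

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is concerned with the number of arbitrary points that a net with one hidden layer can classify in every possible way. Sontag showed that $k$ threshold neurons handle exactly $k+1$ points, and that $k$ standard sigmoids handle at least $2k$. We raise the second figure to $(3+\varepsilon)k-17$, where $\varepsilon>0$ is an absolute constant. Inputs on a line are the worst case, and there such a net has only $3k+1$ weights. For large $k$, therefore, every set of a size that exceeds this number by a fixed proportion is shattered.

### 1.1 Shattering Problems

The bound $2k$ is Theorem 1 of [4]; see also [5]. It comes from an interpolation argument in which each steep sigmoid accounts for two points. We know of no published improvement that holds for arbitrary sets. Estimates that grow with the input dimension, such as those of Baum [1] and of Madden and Thrampoulidis [2], require inputs in general position. In the other direction, Sontag [6] proved that, for a class of analytic families that includes standard sigmoidal nets, $n$ parameters cannot shatter all sets of $2n+2$ points. In our problem this gives the upper bound $6k+3$.

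Exact interpolation cannot take the lower bound past $3k+1$. Indeed, by Sard's theorem the value vectors attainable on $3k+2$ collinear points form a set of measure zero. To go further, one needs nets with more sign changes than parameters, and the sign changes that cannot be prescribed must still fall in useful places. Section 2 states the result. Section 3 gives a construction with three points per neuron, Section 4 produces an additional sign change, and Section 5 shows that it can always be put to use. The count is completed in Section 6.

### 1.2 Basic Definitions

We use the terminology of [4]. Given $\theta:\mathbb R\to\mathbb R$, a *$(k,\theta)$-net* is a function on $\mathbb R^N$ of the form
$$f(x)=w_0+\sum_{i=1}^k w_i\,\theta(v_i.x-\tau_i).$$
A *dichotomy* labels each point of a finite set by $+$ or $-$. A function *implements* it if its strict sign at every point agrees with the label. A set is *shattered* by a class if each of its dichotomies is implemented by some member of the class. We write $\underline\mu(k,\theta,N)$ for the supremum of those $n$ such that $(k,\theta)$-nets shatter every $n$-point subset of $\mathbb R^N$. The standard sigmoid is $\sigma(v)=1/(1+e^{-v})$, and $\mathcal H$ is the indicator function of $(0,\infty)$.

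For a finite subset of $\mathbb R$, a *gap* is the open interval between two consecutive points. If the set is labeled, a *run* is a maximal block of consecutive points with the same label.

We shall need one classical fact ([3], Part V, Problem 75):

**(Z)** If the real numbers $\lambda_i$ are distinct and the polynomials $P_i$, not all zero, have degrees less than $m_i$, then $\sum P_i(x)e^{\lambda_ix}$ has at most $\sum m_i-1$ real zeros, counted with multiplicity.

## 2 Classification Capabilities

The only assumption on the activation is that it has an exponential tail:

**(E)** There is a real $t_-$ such that $e^{-v}(\theta(v)-t_-)$ has a finite nonzero limit as $v\to-\infty$, and tends to $0$ as $v\to+\infty$.

This holds for $\sigma$, for $\tanh$, and for $\log(1+e^v)$.

**Theorem 1** *There is an absolute constant $\varepsilon>0$ such that, for every $\theta$ satisfying* (E) *and all $k$ and $N$,*
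$$\underline\mu(k,\theta,N)\ \ge\ (3+\varepsilon)k-17 .$$

Some restriction on the sigmoid is necessary. The derivative of a $(k,\arctan)$-net on $\mathbb R$ is a rational function whose numerator has degree at most $2k-2$. Such a net changes sign at most $2k-1$ times, so $\underline\mu(k,\arctan,N)\le 2k$.

Any finite set is mapped injectively into $\mathbb R$ by some linear functional. We therefore take $N=1$ from now on.

## 3 Exponential Pulses

A *pulse* is a function that equals $ue^{\lambda x}$, with $u\ne0$, on an open interval (possibly unbounded) and vanishes elsewhere. The first lemma says that a pulse costs two neurons, and that these neurons classify two more points as well.

**Lemma 3.1** Let $X$ and $Y$ be finite labeled sets, with $Y$ to the right of $X$ and $|Y|\le 2m$. If a sum of $m$ pulses implements the labels on $X$, and $\theta$ satisfies (E), then some $(2m,\theta)$-net implements the labels on $X\cup Y$.

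*Proof.* Let the $i$th pulse be $u_ie^{\lambda_ix}$ on $(s_i,t_i)$. Without changing any signs on $X$, we may assume that the $\lambda_i$ are distinct, and that all endpoints are finite, outside $X$, and to the left of $Y$. By (Z), there are $\alpha_i,\beta_i$ such that
$$R(x):=\sum_i u_i(\alpha_i+\beta_ix)e^{\lambda_ix}$$
has the required signs on $Y$. Put
$$g_\delta(x):=\sum_i u_ie^{\lambda_ix}\Big(\mathcal H(x-s_i)-e^{-\delta(\alpha_i+\beta_ix)}\,\mathcal H(x-t_i)\Big).$$
As $\delta\to0^+$, the function $g_\delta$ tends to the given sum on $X$, and $g_\delta/\delta$ tends to $R$ on $Y$. So for small $\delta>0$ it implements all the labels.

Now $g_\delta$ is a sum of $2m$ terms $ue^{\lambda x}\mathcal H(x-s)$ with $s\notin X\cup Y$. By adjusting output weights, we may assume that $t_-=0$ and that $\chi(v):=e^{-v}\theta(v)$ tends to $1$ at $-\infty$. For $x\neq s$,
$$e^{\gamma x}\cdot ue^{(\lambda-\gamma)s}\,\theta\big((\lambda-\gamma)(x-s)\big)=ue^{\lambda x}\chi\big((\lambda-\gamma)(x-s)\big)\ \longrightarrow\ ue^{\lambda x}\mathcal H(x-s)$$
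as $\gamma\to+\infty$. Thus there are $(2m,\theta)$-nets $f_\gamma$ with $e^{\gamma x}f_\gamma\to g_\delta$ on $X\cup Y$. For large $\gamma$, the net $f_\gamma$ has the required signs. ∎

The second lemma corrects errors. On a logarithmic scale its proof is an arrangement of line segments, each of which reaches the upper envelope near both of its ends. Repeated appearances of a segment on an envelope are familiar from the theory of Davenport–Schinzel sequences; see [7].

**Lemma 3.2** Let $W$ and $X$ be finite labeled sets, with $W$ to the left of $X$. Suppose that $W$ has at most $2r$ runs, and that a sum $g$ of $m$ pulses has the correct sign on all but at most $r$ runs of $X$. Then a sum of $m+r+2$ pulses implements the labels on $W\cup X$.

*Proof.* Place the origin strictly between $W$ and $X$, and restrict the pulses of $g$ to $x>0$. Write $r=r_++r_-$, where at most $r_+$ positive runs and at most $r_-$ negative runs of $X$ contain errors. For a large parameter $\gamma$, add the pulse $-e^{\gamma x}$ on the first $2r_+$ runs of $W$, and the pulse $e^{\gamma x}$ on the rest of $W$. Then $W$ also has at most $r_+$ wrong positive runs and at most $r_-$ wrong negative runs. Pair wrong runs of $W$ with wrong runs of $X$ that have the same label, as far as possible.

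Consider a pair $R'\subseteq W$, $R\subseteq X$. Choose $s<0$ just to the right of $R'$ and $t>0$ just to the left of $R$. Let $\ell$ be the affine function that agrees with $\psi(x):=\min(x,0)$ at $s$ and $t$. Then $\ell<\psi$ on $(s,t)$, and $\ell>\psi$ on $R'\cup R$. Add the pulse $\pm e^{\gamma\ell(x)}$, with the sign of the pair, on an interval whose data points are exactly those from $R'$ through $R$. On each unpaired wrong run, add the constant pulse $\pm e^\gamma$ with the sign of that run. This takes at most $r$ pulses; any left over can be put in a gap.

At a point of a wrong run, the pulse added for that run is much larger than $e^{\gamma\psi}$ as $\gamma\to\infty$, and all other terms are $O(e^{\gamma\psi})$. At any other data point, the correcting pulses are $o(e^{\gamma\psi})$ and do not change the sign. ∎

In these two lemmas each pulse accounts for six points, which gives three per neuron. To gain on this rate we must find ten pulses that account for $41$ points of $X$ rather than $40$.

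## 4 An Additional Sign Change

**Proposition 4.1** There are a number $0<\eta<1$, a real-analytic function $\varphi$ on a neighborhood of $[-\eta,\eta]^{35}$, and an index $i_0$, with the following properties.

1. $\rho:=\varphi(0)>10$, and the partial derivatives $\partial_{i_0}\varphi(0)$ and $\partial_{i_0+1}\varphi(0)$ are nonzero.
2. Call a sequence $0<z_1<\dots<z_{41}$ *admissible* if
$$z_{35}\le\eta z_{36}\quad\text{and}\quad z_{37}=z_{36}\,\varphi(z_1/z_{36},\dots,z_{35}/z_{36}).$$
For each admissible sequence, some sum of eleven pulses has sign $(-1)^{i+1}$ on $(z_i,z_{i+1})$ for $i=0,\dots,41$, where $z_0=-\infty$ and $z_{42}=+\infty$. One pulse extends to $-\infty$, a different one extends to $+\infty$, and all remaining endpoints are among the $z_i$.

We first describe the configuration that will be perturbed, and prove two lemmas about it. The exponents are the eleven Chebyshev points $\cos(i\pi/10)$, that is,
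$$\Lambda:=\{0,\pm1,\pm a,\pm b,\pm c,\pm d\},$$
$$a=\cos18^\circ\approx0.95106,\quad b=\cos36^\circ\approx0.80902,\quad c=\cos54^\circ\approx0.58779,\quad d=\cos72^\circ\approx0.30902 .$$
Note that $a^2+d^2=b^2+c^2=1$. For a parameter vector $\nu=(u_j,\lambda_j)_{j\in\Lambda}\in\mathbb R^{22}$ and a subset $S\subseteq\Lambda$, let
$$E_S(x):=\sum_{j\in S}u_je^{\lambda_jx},\qquad M_r(S):=E_S^{(r)}(0)=\sum_{j\in S}u_j\lambda_j^r .$$
The base point $\nu^*$ has $\lambda_j=j$ and
$$u_{\pm1}=\tfrac12,\qquad u_{\pm b}=u_{\pm d}=1,\qquad u_{\pm a}=u_{\pm c}=u_0=-1 .$$
At $\nu^*$ we have $M_r(\Lambda)=\frac12\sum_{i=0}^{19}(-1)^i\cos^r(i\pi/10)$. By the usual orthogonality of roots of unity, this is $0$ for $r\le9$ and $5/256$ for $r=10$.

Start from the set $\{c\}$ and make the changes in Table 1, one element at a time and in the order listed. Let $S_l$ be the set reached at the end of row $l$. At $\nu^*$, the function $E_{S_l}$ has a zero of order exactly $J_l$ at the origin. The third column gives $M_0$ for the sets passed through on the way to $S_l$. The last two columns will be used in the proof of the proposition.

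| $l$ | changes | intermediate $M_0$ | $J_l$ | $M_{J_l}(S_l)$ | zeros | end signs |
|---|---|---|---|---|---|---|
| 1 | insert $-d$ | none | 1 | $-c-d$ | $z_2$ | $+,-$ |
| 2 | insert $b,\,-c$ | $1$ | 1 | $b-d$ | $z_5$ | $-,+$ |
| 3 | insert $a,\,d$ | $-1$ | 1 | $b-a$ | $z_8$ | $+,-$ |
| 4 | insert $-b,\,-a$ | $1$ | 2 | $-1$ | $z_{11},z_{12}$ | $-,-$ |
| 5 | insert $1,\,0,\,-1$ | $\frac12,\,-\frac12$ | 10 | $5/256$ | $z_{16},\dots,z_{25}$ | $+,+$ |
| 6 | delete $b,\,c$ | $-1$ | 1 | $c-b$ | $z_{28}$ | $+,-$ |
| 7 | delete $-c,\,-b$ | $1$ | 2 | $2(c^2-b^2)$ | $z_{31},z_{32}$ | $-,-$ |
| 8 | delete $0,\,-d$ | $1$ | 1 | $d$ | $z_{35}$ | $-,+$ |

Table 1: *The first 35 sign changes*

**Lemma 4.2** The differentials at $\nu^*$ of the nineteen functions $M_r(S_l)$, where $1\le l\le8$ and $0\le r<J_l$, are linearly independent.

*Proof.* Take a linear relation among them, and let $P_l$ be the polynomial of degree less than $J_l$ whose coefficients are those attached to $S_l$. The relation says that
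$$\sum_{l:\,j\in S_l}P_l(j)=0\quad\text{and}\quad\sum_{l:\,j\in S_l}P_l'(j)=0\qquad(j\in\Lambda).\tag{1}$$
The indices $l$ with $j\in S_l$ are as follows.

| $j$ | $c$ | $b$ | $-c$ | $-b$ | $a,\,d$ | $-a$ | $\pm1$ | $0$ | $-d$ |
|---|---|---|---|---|---|---|---|---|---|
| $l$ | 1–5 | 2–5 | 2–6 | 4–6 | 3–8 | 4–8 | 5–8 | 5–7 | 1–7 |

Let $P:=P_5$, and let $A,B$ be the constants $P_4',P_7'$. The other $P_l'$ vanish. By (1), $P'$ equals $-B$ on $\{0,\pm1\}$, equals $-A$ on $\{\pm b,\pm c\}$, and equals $-A-B$ on $\{\pm a,\pm d\}$. The polynomial $w(s):=s^2(1-s^2)$ is constant on each of these three sets, with the distinct values $0$, $b^2c^2$ and $a^2d^2$. Some quadratic in $w$ therefore agrees with $P'$ at eleven points. Since $\deg P'\le8$,
$$P'=Q_0+Q_1w+Q_2w^2 .$$
Consequently
$$R(s):=sP'(s)-P(s)+P(0)=Q_1\big(\tfrac23s^3-\tfrac45s^5\big)+Q_2\big(\tfrac45s^5-\tfrac{12}7s^7+\tfrac89s^9\big).$$

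Equations (1) also give $R(j)=\sum_{l:\,j\in S_l}P_l(0)$. Hence $R(1)=R(-1)$ and $R(a)=R(d)$. As $R$ is odd, $R(1)=0$, which means that $(Q_1,Q_2)=\tau(4,-21)$ for some $\tau$. Then
$$R(s)=\tfrac43\tau\,s\,w(s)\big(2+s^2-14w(s)\big).$$
Because $a>d>0$ and $0<w(a)=w(d)<1/7$, the equality $R(a)=R(d)$ forces $\tau=0$. So $P'$ is constant, which gives $A=B=0$ and $P'=0$.

Every $P_l$ is now a constant. Comparing the first equation in (1) at the pairs $(c,b)$, $(-c,b)$, $(a,-a)$, $(-a,1)$ and $(1,0)$ gives $P_1=P_6=P_3=P_4=P_8=0$. The same equation at $-b$, $b$ and $0$ then gives $P_5=P_2=P_7=0$. ∎

The last set is $S_8=\{1,a,d,-a,-1\}$. At $\nu^*$ its sum $E_{S_8}$ is
$$h(x):=\cosh x-2\cosh ax+e^{dx}.$$

**Lemma 4.3** The function $h$ has exactly four real zeros, all simple: a negative one, $0$, a zero $p\in(0,1)$, and a zero $q>10$. Moreover,
$$\frac{h''(p)}{h'(p)}>2>\frac{h''(q)}{h'(q)} .$$

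*Proof.* We have $h(\pm\infty)=+\infty$, $h(0)=0$ and $h'(0)=d>0$. Also $h(1)<1.544-2.974+1.363<0$ and $h(10)<11014-13500+23<0$. Together with (Z), this proves the first assertion and shows that $h'(p)<0<h'(q)$.

It remains to see that
$$h''-2h'+h=2e^{-x}-(1+a)^2e^{-ax}+(1-d)^2e^{dx}-(1-a)^2e^{ax}$$
is negative at $p$ and at $q$. On $[0,1]$, its product with $e^{ax}$ is at most
$$2-(1+a)^2+(1-d)^2e^{a+d}<2-3.8+0.48\cdot3.6<0 .$$
For $x\ge10$ the first two terms have a negative sum. So do the last two, since $(1-a)^2e^{10(a-d)}>0.002\cdot600>(1-d)^2$. ∎

*Proof of Proposition 4.1.* Let $z=(z_1,\dots,z_{35})$ be near $0$. If $\zeta_1,\dots,\zeta_{J_l}$ are the variables listed in row $l$ of Table 1, impose on $\nu$ the equations
$$E_{S_l}[\zeta_1,\dots,\zeta_{r+1}]=0\quad(1\le l\le 8,\ 0\le r<J_l),\qquad E_{S_8}(p)=0,\tag{2}$$
where brackets denote divided differences. These twenty equations are analytic in $(z,\nu)$. At $z=0$ the divided differences are $M_r(S_l)/r!$, so $(0,\nu^*)$ is a solution.

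Their differentials in $\nu$ are independent there. For the first nineteen this is Lemma 4.2. The direction $\dot u_j=0$, $\dot\lambda_j=\lambda_j$ annihilates those nineteen, and changes $E_{S_8}(p)$ at the rate $ph'(p)\neq0$. The implicit function theorem thus provides an analytic solution $\nu(z)$ with $\nu(0)=\nu^*$.

By Lemma 4.3 and (Z), the function $E_{S_8}$ at $\nu(z)$ has exactly four zeros, all simple: a negative one, $z_{35}$, $p$, and an analytic $q(z)$ with $q(0)=q$. Define $\varphi(y):=q(py)/p$. Then $\varphi(0)=q/p>10$.

*Property 2.* Take $\eta$ small. By rescaling $x$, we may assume that $z_{36}=p$, so that $z_{37}=q(z)$. Use the eleven exponentials given by $\nu(z)$, with only the one indexed by $c$ switched on to the left of $z_1$. At the sixteen points among $z_1,\dots,z_{35}$ that are not listed as zeros, make the sixteen changes of Table 1 in order. At $z_{38},\dots,z_{41}$, delete $1,a,d,-a$ in this order. The result is a sum of eleven pulses with endpoints as stated.

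Near the origin, the sum over an intermediate set has the sign of its $M_0$. By (2),
$$E_{S_l}(x)=(x-\zeta_1)\cdots(x-\zeta_{J_l})\,E_{S_l}[\zeta_1,\dots,\zeta_{J_l},x],$$
and the last factor has the sign of $M_{J_l}(S_l)$ at $\nu^*$. So near the origin $E_{S_l}$ changes sign exactly at its listed zeros, and the last column of Table 1 gives its signs before and after them. Starting from the negative initial pulse and reading down the table, we see that the sign changes at each of $z_1,\dots,z_{35}$.

The sign changes again at $p$ and at $q(z)$, after which it is positive. For $x\ge1$, the terms indexed by $a,d,-a,-1$ have signs $-,+,-,+$ and strictly decreasing absolute values. Each of the last four deletions therefore changes the sign as well.

*Property 1.* Let $\mathcal L$ be the differential at $\nu^*$ of the largest zero of $E_{S_8}$. The common kernel of the twenty differentials has dimension two. It is spanned by the directions $(\dot u_j,\dot\lambda_j)=(u_j,0)$ and $(0,1)$, which move no zeros. Hence, writing $\mathrm d$ for the differential in $\nu$,
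$$\mathcal L=\kappa_0\,\mathrm dE_{S_8}(p)+\sum_{l,\ r<J_l}\kappa_{l,r}\,\mathrm dM_r(S_l)$$
for suitable constants.

Let $z_i$ be listed in row $l$. Differentiating (2) with respect to $z_i$ at $z=0$ shows that $M_{J_l-1}(S_l)$ changes at the rate $-M_{J_l}(S_l)/J_l$, while the other eighteen moments and $E_{S_8}(p)$ are stationary. Thus
$$\partial_i\varphi(0)=-\kappa_{l,J_l-1}\,M_{J_l}(S_l)/J_l .$$
It is therefore enough to show that $\kappa_{l,J_l-1}\ne0$ for some row with $J_l\ge2$.

Put $\beta:=h''(p)/h'(p)$, and consider the direction $\dot u_j=0$, $\dot\lambda_j=\lambda_j^2-\beta\lambda_j$. Along it,
$$\dot E_{S_8}(x)=x\big(h''(x)-\beta h'(x)\big),\qquad \dot M_r(S)=r\big(M_{r+1}(S)-\beta M_r(S)\big).$$
So all twenty differentials vanish on this direction, except for the $\mathrm dM_{J_l-1}(S_l)$ with $J_l\ge2$. But $\mathcal L$ takes on it the value $-q\,(h''(q)/h'(q)-\beta)$, which is nonzero by Lemma 4.3. ∎

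## 5 Placing the Sign Changes

The point $z_{37}$ is determined by the earlier points, and it helps only if it falls in a gap where the labels change in the right direction. We show that this can be arranged within any sufficiently long block of data, however the data are spaced.

**Proposition 5.1** There is an integer $n_0\ge 20$ such that every set of $n_0$ real numbers, after a translation and possibly a reflection, has the following property. For each of the two ways of coloring its gaps alternately by $0$ and $1$, there is an admissible sequence in which every $z_i$ lies in a gap of color $i \bmod 2$.

*Proof.* The idea is that, if there were no such sequence, some interval of one color could be widened repeatedly relative to its distance from the origin, until it met the other color.

For $z=(z_1,\dots,z_{35})$ with $0<z_1<\dots<z_{35}$ and for $t>z_{35}/\eta$, put $\Phi(z,t):=t\varphi(z/t)$. After decreasing $\eta$, we have for some $\kappa>0$
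$$2t\le\Phi\le2\rho t,\qquad \partial_t\Phi\ge2,\qquad |\partial\Phi/\partial z_i|\ge\kappa\quad(i=i_0,\,i_0+1).$$
With $\ell(z):=\nabla\varphi(0).z$, Taylor's formula gives
$$\Phi(z,t)=\rho t+\ell(z)+O(z_{35}^2/t),\qquad \partial_t\Phi=\rho+O(z_{35}/t).\tag{3}$$
Fix an integer $K\ge72/\eta$. A large integer $T$ will be chosen in Step 5. All other constants below depend only on $\varphi$, $\eta$ and $K$, and not on $T$ or the data. Let
$$n_1:=2KT+K+7,\qquad n_0:=37\cdot4^{n_1}.$$

*Step 1: coordinates.* Cut the set at a longest gap and keep a side that contains at least half of the points. Do this $2n_1$ times; at least $37$ points remain. After a reflection if needed, at least $n_1$ of the cut gaps lie to the right of the remaining points. Each of these is at least as long as every gap between it and the leftmost remaining point.

Let $g$ be the length of the first of these cut gaps, and put the origin at the data point $36$ gaps to its left. Let $y$ be the first data point with $y\ge Kg$. If $y\le2Kg$, let $G$ be the first cut gap. Otherwise let $G$ be the gap ending at $y$, which is longer than $y/2$. In both cases $|G|\ge y/(2K)$. At least $2KT+6$ cut gaps lie to the right of $y$, and each is at least as long as $G$.

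Admissibility is invariant under positive scalings, so we may take $y=1$. Then, for either coloring:

- The first $36$ gaps to the right of $0$ lie in $[0,\eta/2]$, and a later gap $G\subseteq[0,1]$ has length at least $1/(2K)$.
- Some gap of color $1$ ends at a point $\omega\ge T$ and is followed by at least four more gaps.

Let $Z_0$ and $Z_1$ be the unions of the gaps of colors $0$ and $1$ in $(0,\omega)$. Call an increasing tuple $z=(z_1,\dots,z_{35})$ *proper* if $z_i\in Z_{i\bmod2}$ for all $i$. If $\Phi(z,t)\in Z_1$ for some proper $z$ and some $t\in Z_0$ with $t>z_{35}/\eta$, we are done: take $z_{36}=t$ and $z_{37}=\Phi(z,t)$, and put the last four points in the four gaps after $\omega$.

Assume that this never happens. The sets $Z_0,Z_1$ are open, each data point in $(0,\omega)$ adjoins both, and $\Phi(z,\cdot)$ is continuous and strictly increasing. Hence, whenever $z$ is proper, $t>z_{35}/\eta$ and $\Phi(z,t)<\omega$,
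$$t\in Z_0\ \Rightarrow\ \Phi(z,t)\in Z_0,\qquad\quad \Phi(z,t)\in Z_1\ \Rightarrow\ t\in Z_1 .\tag{4}$$

*Step 2: both colors occur at every scale.* Fix a proper $z^0$ in the first $36$ gaps, and let $F(t):=\Phi(z^0,t)$ for $t\ge1/2$. Iterate $F$ from a point of $Z_0$ near $1$, and iterate $F^{-1}$ from a point of $Z_1$ near $\omega$. Consecutive points of these orbits differ by a factor between $2$ and $2\rho$. By (4),
$$[t,2\rho t]\ \text{ meets both } Z_0\text{ and }Z_1\qquad\text{for }1\le t\le T/(4\rho).\tag{5}$$
In particular, an interval $(\alpha,\beta)$ of one color with $1\le\alpha<T/(4\rho)$ has $\beta/\alpha\le2\rho$.

*Step 3: there is room to move at every scale.* Put $C_1:=(4\rho)^{35}$. Suppose that $I\subseteq(z^0_{35},R]$ is an interval of one color, where $1\le R\le T/(4\rho C_1)$. Let $i\in\{i_0,i_0+1\}$ be the index whose parity is that color. Let $z_i$ range over $I$, take the earlier coordinates from $z^0$, and use (5) to fix the later ones successively to the right of $R$. This gives a segment of proper tuples with $z_{35}\le C_1R$.

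Apply this with $I=G$ and $R=1$, and fix $t\in Z_0\cap[2C_1/\eta,\,4\rho C_1/\eta]$. By (4), the values $\Phi(z,t)$ fill an interval in $Z_0\cap[1,\,8\rho^2C_1/\eta]$ of length at least $\kappa/(2K)$. By (3), both $F(t)/t$ and $F'(t)$ are $\rho(1+O(1/t))$, and these errors are summable along orbits. So there is a constant $C_2\ge1$ such that the image of this interval under $F^j$ lies in $[1,C_2\rho^j]$ and has length at least $\rho^j/C_2$. The image is contained in $Z_0$ as long as $C_2\rho^j<T$.

Put $D_0:=C_1C_2$, and let $D_0\le D\le T/(4\rho)$. Take the largest $j$ with $D_0\rho^j\le D$, and use the $j$th image as $I$. We obtain a segment of proper tuples with $z_{35}\le D$, along which $\ell(z)$ covers an interval of length at least $10\delta D$, where $\delta:=\kappa/(10\rho C_1C_2^2)$. Hence there are a subsegment $\Gamma_D$ and a number $s\ge0$ such that
$$\ell(\Gamma_D)=[-s-4\delta D,\,-s]\qquad\text{or}\qquad \ell(\Gamma_D)=[s,\,s+4\delta D].$$
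Call $D$ *negative* in the first case and *positive* in the second.

*Step 4: widening an interval.* By (3), there is a constant $B\ge2/\eta$ such that
$$|\Phi(z,t)-\rho t-\ell(z)|\le\delta D\qquad\text{if } z_{35}\le D \text{ and } t\ge BD .$$
Let $\alpha$ belong to the *window* $[2\rho BD,\,4\rho^2BD]$.

Suppose that $D$ is negative and $(\alpha,\beta)\subseteq Z_0$. By (4), the values of $\Phi$ on $\Gamma_D\times(\alpha,\beta)$ form an interval in $Z_0$. Its endpoints satisfy
$$2\alpha\le\alpha'\le\rho\alpha-s-3\delta D,\qquad \beta'\ge\rho\beta-s-\delta D .$$

Suppose instead that $D$ is positive and $(\alpha,\beta)\subseteq Z_1$. For $z\in\Gamma_D$ and $v\in(\alpha,\beta)$, the equation $\Phi(z,t)=v$ has a unique solution $t\ge BD$, which depends continuously on $(z,v)$. By (4), these solutions form an interval in $Z_1$. Its endpoints satisfy
$$\alpha/2\le\rho\alpha'\le\alpha-s-3\delta D,\qquad \rho\beta'\ge\beta-s-\delta D .$$

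In both cases, writing $\beta'/\alpha'=1+(\beta'-\alpha')/\alpha'$ and using $s\ge0$, we get
$$\frac{\beta'}{\alpha'}\ \ge\ \frac\beta\alpha+\frac{2\delta D}{\rho\alpha}\ \ge\ \frac\beta\alpha+\delta',\qquad \delta':=\frac{\delta}{2\rho^3B}.\tag{6}$$

*Step 5: the contradiction.* Consider the scales $D_j:=(2\rho)^{3j}D_0$ for $j=1,\dots,2n$. At least $n$ of them are negative, or at least $n$ are positive.

In the first case, start with an interval of $Z_0$ whose left endpoint is in $[1,2\rho]$, and apply $F$ repeatedly. When the left endpoint first enters the window of a negative $D_j$, use Step 4 in place of $F$. Stop after the last such window. In the second case, start with an interval of $Z_1$ whose left endpoint is in $[(2\rho)^2BD_{2n},(2\rho)^3BD_{2n}]$, and proceed in the same way with $F^{-1}$ and the positive $D_j$.

Each move changes the left endpoint $\alpha$ by a factor between $2$ and $2\rho$, always in the same direction. So no window is missed, and (6) is used at least $n$ times. By (3) and Step 2, every other move changes $\beta/\alpha$ by $O(1/\alpha)$. These changes add up to at most a constant $C_3$ that does not depend on $n$.

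Choose $n$ with $n\delta'>2\rho+C_3$, and then choose $T>4\rho(2\rho)^5BD_{2n}$. All points used in Steps 3–5 then lie below $T/(4\rho)$, so every use of (4) and (5) is legitimate. The process yields an interval of one color with $\beta/\alpha>2\rho$, which contradicts Step 2. ∎

## 6 Counting Neurons

We can now prove Theorem 1, with $\varepsilon:=1/(4n_0)$. The bound is negative for $k\le5$, so let $k\ge6$. Put
$$m:=\lfloor k/2\rfloor,\qquad L:=\lfloor m/(2n_0)\rfloor,\qquad r:=m-3-10L\ \ge 0 .$$
Take any labeled set of $6m+L-12$ real numbers. Divide it, from left to right, into sets $W,X,Y$ with
$$|W|=2r,\qquad |X|=2r+41L,\qquad |Y|=2m .$$
By Lemma 3.1, it is enough to implement the labels on $W\cup X$ with $m$ pulses. Call a gap *idle* if its two endpoints have the same label.

Suppose first that $X$ has at least $L$ idle gaps. Then $W\cup X$ has at most $4r+40L=4(m-3)$ runs. Divide it again into a left and a right part, each with at most $2(m-3)$ runs. The constant pulse $1$ is wrong on at most $m-3$ runs of the right part. By Lemma 3.2, $1+(m-3)+2=m$ pulses suffice.

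Suppose now that $X$ has fewer than $L$ idle gaps. Then $L\ge1$ and $|X|=2m-6+21L\ge4n_0L$. So $X$ contains $2L$ disjoint blocks of $n_0$ consecutive points on which the labels alternate. Proposition 5.1 applies with the same orientation to at least $L$ of these blocks. Since the class of pulses is invariant under reflection, we may assume, for the construction on $X$ in the next two paragraphs, that no reflection is needed.

Start with a constant pulse that has the sign of the first label of $X$, and visit the $L$ blocks from left to right. On reaching a block, the current function is a single pulse extending to $+\infty$. Give color $1$ to those gaps of the block whose left endpoint is labeled with the sign of this pulse, and color $0$ to the others. Propositions 5.1 and 4.1 supply a sum of eleven pulses with $41$ sign changes in the block. Multiply that sum by a function $Ce^{\tau x}$, $C\ne0$, so that its initial pulse agrees with the current one, and join those two pulses into one. This adds ten pulses, and again leaves a single pulse extending to $+\infty$. By the choice of colors, the $41$ sign changes lie in distinct gaps, and both endpoints of each of these gaps are classified correctly.

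We end with $10L+1$ pulses and exactly $41L$ sign changes. These divide $X$ into $41L+1$ parts, on each of which the function has constant sign. Every part begins with a correct run, and every part except possibly the last also ends with one. If $r'$ runs are wrong, then $X$ therefore has at least $2r'+41L$ runs, and so $r'\le r$. By Lemma 3.2, $10L+1+r+2=m$ pulses suffice for $W\cup X$.

In both cases the dichotomy is implemented by a $(k,\theta)$-net. Hence
$$\underline\mu(k,\theta,N)\ \ge\ 6m+L-12\ \ge\ (3+\varepsilon)(k-1)-13\ \ge\ (3+\varepsilon)k-17 .\qquad∎$$

The constant $\varepsilon$ given by this proof is very small, and we have not computed it. Dropping the term $L$ leaves the explicit bound $6\lfloor k/2\rfloor-12$, which exceeds $2k$ for all $k\ge16$.

The theorem also bears on the conjecture in [4] that the ratio between the VC dimensions of sigmoidal and threshold nets is $2+O(1/k)$, which is asserted there for $N=1$. On the line, $(k,\mathcal H)$-nets have VC dimension $k+1$. The ratio is thus at least $3+\varepsilon-O(1/k)$, and the conjecture fails in that dimension.

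Together with [6], we now have
$$(3+\varepsilon)k-17\ \le\ \underline\mu(k,\sigma,N)\ \le\ 6k+3 .$$
The exact number of points per neuron remains open.

## Bibliography

[1] E.B. Baum, *On the capabilities of multilayer perceptrons*, J. Complexity **4**, 1988, p. 193-215.

[2] L. Madden and C. Thrampoulidis, *Memory capacity of two layer neural networks with smooth activations*, arXiv:2308.02001, 2023.

[3] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, New York, 1976.

[4] E.D. Sontag, *Capabilities and training of feedforward nets*, in Neural Networks: Theory and Applications, R. Mammone and Y. Zeevi (Eds.), Academic Press, 1991.

[5] E.D. Sontag, *Remarks on interpolation and recognition using neural nets*, Advances in Neural Information Processing Systems **3**, 1990, p. 939-945.

[6] E.D. Sontag, *Shattering all sets of k points in "general position" requires (k−1)/2 parameters*, Neural Computation **9**, 1997, p. 337-348.

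[7] A. Wiernik and M. Sharir, *Planar realizations of nonlinear Davenport–Schinzel sequences by segments*, Discrete Comput. Geom. **3**, 1988, p. 15-47.
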